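# Which Contrastive Losses Match Supervision? An Exact Answer via Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive loss combines a term that attracts augmented pairs with a regularizer that repels independent samples. We ask which regularizers let a linear encoder retain everything that a supervised linear method can use. We work in the noisy-augmentation model of Bansal, Kavis and Sanghavi, where a pair is forced to share its class with probability $\delta$. For a convex repulsive potential $\psi$, we prove that the worst-case excess risk of a linear probe is exactly $\min\{1,\eta/\delta\}$, where $\eta$ is the uniform distance from $\psi'$ to the affine functions. When $\delta<\eta$, the failure is total even on equal-weight Gaussian mixtures: LDA is almost always right, while every classifier built on the learned representation is almost always wrong. Hence the quadratic (spectral) loss is the only loss of this form that finds the Fisher subspace at every noise level. We extend the characterization to regularizers that couple several negatives, and the exact formula to two modalities. The same total failure occurs for the InfoNCE, CLIP and sigmoid losses, even with noiseless augmentations.

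## 1 Introduction

Contrastive representations are trained with many losses, including InfoNCE [3], the sigmoid loss [4], variational bounds on $f$-divergences [5] and the spectral loss [2]. When the similarity function is unrestricted, these losses estimate transforms of the same density ratio. The choice of loss matters once the encoder is restricted and cannot represent that ratio.

Bansal, Kavis and Sanghavi [1] proposed a clean test case: linear encoders on a Gaussian mixture model (GMM) with noisy augmentations. Here supervised LDA finds the Fisher subspace. They proved that InfoNCE learns a subspace of it, stated equality for noiseless augmentations, and conjectured equality at every noise level.

Behind this conjecture is a broader question: **which contrastive losses match supervision, and how much do the others lose?** For losses made of a linear attraction and a pairwise repulsion, we show that a single number answers it. That number is how far the repulsive force is from being affine.

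**Contributions:**

1. We compute the **exact worst-case regret** against supervision for every convex repulsive potential under mild growth conditions, at every noise level (Theorem 4.1).
2. We **characterize the spectral loss**. It is the only such loss that finds the Fisher subspace at every noise level. Every other one fails completely on some GMM. The same dichotomy holds for smooth, quadratically growing regularizers with several negatives (Corollary 4.2, Theorem 4.3).
3. We show that InfoNCE and the sigmoid loss can keep only two of arbitrarily many Fisher directions, with accuracy tending to zero (Theorem 4.4). This refutes both the conjecture and the noiseless equality in [1].
4. We prove the corresponding results for two encoders and two modalities (Theorem 5.1).

### 1.1 Related work

**Quadratic losses.** The spectral loss is due to HaoChen et al. [2]. Its behavior on restricted function classes is studied in [9, 10], and its linear minimizers are described in [8]. That second-moment methods on paired data recover discriminant directions is also known from multi-view CCA [6] and from the links to spectral embeddings in [7]. The success of the quadratic loss is therefore not new. Our contribution is the converse and the exact cost of departing from it.

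**General losses.** Lin and Mei [11] and Li et al. [12] give downstream guarantees for broad families of contrastive losses. Their guarantees are in terms of excess loss over *all* similarity functions, which need not be small at the best linear encoder. Our results concern that misspecified regime.

**Collapse and feature suppression.** Lost features have been attributed to strong augmentations and training dynamics [13], to competing shortcut features [14], and to limited dimension or simplicity bias [8]. Our failures occur at every global minimizer, with unlimited output dimension, and the lost feature can be almost unchanged by clean augmentations.

**Label noise.** Long and Servedio [15] showed that label noise defeats convex potential boosters, and van Rooyen et al. [16] singled out a linear loss as the robust exception. Our dichotomy is a contrastive counterpart. Like [15], we use distant points to steer a convex minimizer.

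## 2 Problem setup

**Definition 2.1 (Mixtures).** A *mixture* is a distribution $F=\sum_{k\le K}w_kF_k$ on $\mathbb R^d$ with mean zero and finite, nonsingular covariance $C$. We write $\mu_k$ for the mean of $F_k$ and $M=\sum_kw_k\mu_k\mu_k^\top$. It is a *SharedGMM* if $F_k=\mathcal N(\mu_k,\Sigma)$ for a common $\Sigma\succ0$.

**Definition 2.2 (Noisy augmentations [1]).** For $\delta\in(0,1]$, a positive pair has law
$$(x,\hat x)\sim\delta\sum_kw_k\,F_k\times F_k+(1-\delta)\,F\times F .$$
Pairs from the first term are *clean*. Negatives $\tilde x,\tilde x_1,\tilde x_2,\dots$ are independent draws from $F$.

The encoder is $x\mapsto A^\top x$ with $A\in\mathbb R^{d\times r}$. Since the $F_k$ are arbitrary, $x$ may itself be the centered output of any fixed feature map.

Our losses depend only on $B=AA^\top$, through the scores
$$s_0=x^\top B\hat x,\qquad s=x^\top B\tilde x,\qquad s_j=x^\top B\tilde x_j .$$
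We take $r\ge d$, so $B$ ranges over all positive semidefinite matrices. Our Gaussian examples have $K\ge d$, so they also cover the regime $r\ge K$ of [1].

## 3 Fisher subspace and regret

The *Fisher subspace* of a SharedGMM is $S_F=\operatorname{span}\{\Sigma^{-1}\mu_k\}$. We measure the cost of missing it by comparing with supervised linear regression.

**Definition 3.1 (Regret).** A *task* is a function $y$ of the class with $\mathbb Ey=0$ and $\mathbb Ey^2\le1$. The regret of $A$ is
$$\operatorname{Reg}(A)=\sup_y\Big[\min_\beta\mathbb E(y-\beta^\top A^\top x)^2-\min_v\mathbb E(y-v^\top x)^2\Big]\in[0,1].$$

**Lemma 3.2.** We have
$$\operatorname{Reg}(A)=\max\Big\{\frac{v^\top Mv}{v^\top Cv}:v\ne0,\ A^\top Cv=0\Big\},$$
where an empty maximum is $0$. For a SharedGMM, $\operatorname{Reg}(A)=0$ if and only if $\operatorname{Col}(A)\supseteq S_F$.

Our lower bounds also establish a stronger failure, which no nonlinear classifier can repair.

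**Definition 3.3 (Collapse).** A loss *collapses at* $\delta$ if for every $\varepsilon>0$ there is a SharedGMM with equal weights and $\Sigma=I$, on which the loss has a minimizer and:

1. the Bayes classifier (LDA) has accuracy at least $1-\varepsilon$;
2. for every minimizer $A$, every classifier based on $A^\top x$ has accuracy at most $\varepsilon$;
3. every minimizer has $\operatorname{Reg}(A)\ge1-\varepsilon$.

### 3.1 A simple example: Two rings

The following picture is made precise in Appendix E. Place class means on two concentric rings in a plane, with the outer ring large and rare. Add a third coordinate that equals $\cos5\theta$ on the outer ring and $0$ on the inner ring. Suppose the encoder has learned the plane and is trained with the sigmoid loss.

On the outer ring, clean pairs already have huge scores, so they exert almost no attraction. The repulsion between two outer points is close to a step function of the cosine of their angle, and this step function has a positive fifth harmonic. The loss therefore penalizes the third coordinate as if it were redundant, although it is uncorrelated with the learned plane. Making this coordinate less noisy does not help. An affine force creates no new harmonics, which is why the quadratic loss is immune.

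## 4 Contrastive learning for mixture models

### 4.1 Optimization objective

Our main family follows the template of [1], a linear attraction plus a regularizer:
$$\mathcal L_\psi(B)=-\mathbb E[s_0]+\mathbb E[\psi(s)]=-\delta\langle M,B\rangle+\mathbb E[\psi(s)].$$

We call $\psi$ *admissible* if it is convex and $C^1$, and $\psi'$ is unbounded with at most exponential growth. Unboundedness makes the loss grow superlinearly along every ray, so that minimizers exist. Define
$$\eta(\psi)=\inf_{\alpha,\beta\in\mathbb R}\ \sup_{s\in\mathbb R}|\psi'(s)-\alpha-\beta s|\in[0,\infty].$$

| Potential $\psi(s)$ | $\eta(\psi)$ |
|---|---|
| $s^2/2$ (spectral loss) | $0$ |
| $s^2/2+c\log\cosh s$, with $c>0$ | $c$ |
| $e^{s-1}$ (the KL bound of [5]), $s^4$, or $\max(s,0)^2$ | $\infty$ |

We also consider regularizers that couple $m$ negatives,
$$\mathcal L_\Psi=-\mathbb E[s_0]+\mathbb E[\Psi(s_1,\dots,s_m)],$$
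and three standard losses, with any $m\ge1$ and any fixed bias $b_0$:
$$\begin{aligned}
\mathcal L_{\rm Info}&=-\mathbb E[s_0]+\mathbb E_x\log\mathbb E_{\tilde x}e^{s},\\
\mathcal L_{{\rm Info},m}&=\mathbb E\Big[-s_0+\log\textstyle\sum_{j=0}^me^{s_j}\Big],\\
\mathcal L_{\rm Sig}&=\mathbb E\big[\log(1+e^{-s_0-b_0})+m\log(1+e^{s+b_0})\big].
\end{aligned}$$
The first is the loss analyzed in [1]. A temperature can be absorbed into $B$.

### 4.2 Main theorem

**Theorem 4.1.** Let $\psi$ be admissible and $\delta\in(0,1]$. Then
$$\sup_{F}\ \sup_{A\text{ minimizing }\mathcal L_\psi}\operatorname{Reg}(A)=\min\Big\{1,\frac{\eta(\psi)}{\delta}\Big\},$$
where $F$ ranges over all mixtures. The value is unchanged if the inner supremum is replaced by an infimum. Moreover, if $\delta<\eta(\psi)$, then $\mathcal L_\psi$ collapses at $\delta$.

The upper bound applies in particular to SharedGMMs, so it rules out collapse when $\delta>\eta(\psi)$. Thus $\eta(\psi)$ is the exact collapse threshold for Gaussian mixtures.

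**Corollary 4.2.** For admissible $\psi$, the following are equivalent.

- (a) $\psi$ is quadratic.
- (b) For every SharedGMM and every $\delta$, every minimizer has $\operatorname{Col}(A)=S_F$.
- (c) $\mathcal L_\psi$ does not collapse at any $\delta$.
- (d) For some $\delta$, every minimizer on every mixture has zero regret.

Coupling the negatives produces no new examples in the following class.

**Theorem 4.3.** Let $\Psi:\mathbb R^m\to\mathbb R$ be convex with Lipschitz gradient. Suppose $\partial_1\Psi(se_1)-\partial_1\Psi(-se_1)\ge cs$ for some $c>0$ and all large $s$. Then one of the following holds:

- there is a quadratic $\psi$ with $\mathcal L_\Psi=\mathcal L_\psi$ on every mixture;
- $\mathcal L_\Psi$ collapses at all sufficiently small $\delta$.

The standard losses fail without any need for small $\delta$.

**Theorem 4.4.** The losses $\mathcal L_{\rm Info}$ and $\mathcal L_{\rm Sig}$ collapse at every $\delta\in(0,1]$. The loss $\mathcal L_{{\rm Info},m}$ collapses at every $\delta\in(0,1)$. In each case, $\dim S_F$ can be made arbitrarily large while every minimizer has rank at most two.

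**Remark 4.5.** Theorem 4.4 is consistent with the inclusion $\operatorname{Col}(A)\subseteq S_F$ in [1, Theorem 4.1], but contradicts the equality stated there for $\delta=1$. The proof of that equality [1, Appendix B.2] bounds the quadratic form of a matrix of softmax weights by its Perron eigenvalue. The matrix need not be symmetric, so the bound can fail. It fails in our example because a very rare class receives much more softmax mass than its weight.

**Technical difficulties.** The upper bound in Theorem 4.1 is a short first-order argument. The work lies in the lower bound, for two reasons.

First, the extremal score distributions for $\psi'$ are arbitrary, whereas actual scores must form a positive semidefinite kernel. We realize them by functions on a Boolean group, whose Fourier coefficients are controlled both before and after applying $\psi'$ (Appendix B).

Second, the designed embedding must be an exact global minimizer. We add rare distant classes that balance the gradient one coordinate at a time, without changing the force on the hidden direction (Appendix C).

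## 5 Multi-modal mixture models

Let $F_V,F_T$ be mixtures with the same weights and covariances $C_V,C_T$. A pair $(x_V,x_T)$ is drawn from a common class with probability $\delta$, and independently otherwise. The CLIP-GMM of [1] is the Gaussian case with $\delta=1$.

With separate encoders, the score is $x_V^\top Bx_T$ for an *arbitrary* matrix $B$. The information it uses from each modality is $B^\top x_V$ and $Bx_T$. In this setting $\mathcal L_{\rm Info}$ is the CLIP loss analyzed in [1].

An encoder can only learn what the other modality reveals. We therefore measure the largest correlation of clean pairs that it misses:
$$\operatorname{Miss}(B)=\max\big\{v^\top M_{VT}\,v':\ v^\top C_Vv\le1,\ v'^\top C_Tv'\le1,\ B^\top C_Vv=0\big\},$$
where $M_{VT}=\sum_kw_k\mu_{V,k}\mu_{T,k}^\top$.

**Theorem 5.1.** Let $\psi$ be admissible and strictly convex.

1. The supremum of $\operatorname{Miss}(B)$ over all pairs of mixtures and minimizers of $\mathcal L_\psi$ is $\min\{1,\eta(\psi)/\delta\}$.
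2. With separate encoders, $\mathcal L_\psi$ collapses for $\delta<\eta(\psi)$, and the CLIP loss collapses for every $\delta\in(0,1]$. This happens for both encoders, even when $F_V=F_T$.

## 6 Conclusion and limitations

For linear encoders, matching supervision on every mixture is a property of the quadratic loss. Any other admissible potential pays exactly $\min\{1,\eta/\delta\}$ in the worst case.

These are population, worst-case results for unnormalized linear encoders. The hard mixtures use many classes and widely separated scales, so they do not conflict with the experiments in [1]. For $0<\eta\le\delta$, our extremal mixtures have non-Gaussian classes, and we do not determine the exact regret over SharedGMMs alone. We also leave open the case of $\mathcal L_{{\rm Info},m}$ at $\delta=1$.

# Appendix

## A Additional lemmas

### A.1 Proof of Lemma 3.2

The functions $v^\top x$ with $A^\top Cv=0$ form the orthogonal complement of the learned features among all linear functions. The excess risk of a task is the squared norm of its projection onto this complement, namely $\max_v(\mathbb E[y\,v^\top x])^2/v^\top Cv$. By Cauchy–Schwarz, the supremum of the numerator over tasks is $v^\top Mv$. This proves the formula.

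The regret therefore vanishes exactly when $\operatorname{span}\{\mu_k\}\subseteq C\operatorname{Col}(A)$. For a SharedGMM, $C=\Sigma+M$ maps $S_F$ into $\operatorname{span}\{\mu_k\}$, and hence onto it. This proves the second claim. ∎

### A.2 Certificates

Write $x=(u,z)\in\mathbb R^n\times\mathbb R^D$ and $B_0=\operatorname{diag}(I_n,0)$. For a loss $\mathbb E\,\ell(s_0,\dots,s_m)$, define
$$\Gamma=\mathbb E\Big[\partial_0\ell\;x\hat x^\top+\sum_{j\ge1}\partial_j\ell\;x\tilde x_j^\top\Big].$$
For $\mathcal L_{\rm Info}$, define
$$\Gamma=-\delta M+\mathbb E\Big[\frac{e^s}{\mathbb E_{\tilde x}e^s}\,x\tilde x^\top\Big].$$
All scores here are evaluated at $B_0$, so they depend only on the $u$-coordinates. Convexity inside the expectation gives, for every matrix $B$,
$$\mathcal L(B)\ge\mathcal L(B_0)+\langle\Gamma,B-B_0\rangle.\tag{1}$$

Our mixtures will be finitely supported, plus noise $\mathcal N(0,\sigma^2I)$ in $u$. For small $\sigma\ge0$, dominated convergence shows that $\Gamma$ is finite and jointly continuous in $\sigma$ and the support points. For $\mathcal L_{\rm Info}$, this uses the fact that the inner expectation is a softmax average of the support points plus $(\sigma^2u,0)$.

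A *certificate* is a mixture with rational weights such that
$$\mathbb E[uz^\top]=0,\qquad \Gamma=\operatorname{diag}(0,\Gamma_z),\qquad\Gamma_z\succ0 .$$
It is *Gaussian* if in class $k$ we have $u\sim\mathcal N(u_k,\sigma^2I)$ with $\sigma>0$, and $z=z_k$ is constant.

**Lemma A.1.** On a certificate, $B_0$ is a minimizer, and the last $D$ rows of every minimizing $A$ vanish. If a Gaussian certificate exists at $\delta$, then the loss collapses at $\delta$.

*Proof.* By (1), $\mathcal L(B)\ge\mathcal L(B_0)+\langle\Gamma_z,B_{zz}\rangle$. For $B\succeq0$ the last term is positive unless $B_{zz}=0$. This proves the first claim.

Now suppose the certificate has $K_0$ classes. Choose a large $K$ such that every $Kw_k$ is an integer. Split class $k$ into $Kw_k$ subclasses of weight $1/K$. In subclass $j$, shift $z$ by an offset $o_{kj}$, where $\sum_jo_{kj}=0$.

Given the unshifted batch and its original classes, the offsets have mean zero. They are independent across samples, except that they coincide within a clean pair. Hence the only change in $\Gamma$ is
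$$\Gamma_z\ \longmapsto\ \Gamma_z-\frac1K\sum_{k,j}a_k\,o_{kj}o_{kj}^\top,\tag{2}$$
where $a_k=-\delta\,\mathbb E[\partial_0\ell\mid\text{clean pair from class }k]>0$. For linear attraction, $a_k=\delta$. Choose the offsets small enough that the block stays positive definite, and such that all points $z_k+o_{kj}$ are distinct.

Next add independent noise $\mathcal N(0,\sigma'^2I)$ to the $z$-coordinates of each sample. This leaves $\Gamma$ and $\mathbb E[uz^\top]$ unchanged, and produces an equal-weight SharedGMM. We check Definition 3.3.

1. As $\sigma'\to0$, the coordinate $z$ identifies the subclass with probability tending to one.
2. A minimizer uses only $u$, whose law is the same in all subclasses of a class. Every classifier based on it has accuracy at most $K_0/K$.
3. A coordinate vector $v$ in the $z$-block satisfies $A^\top Cv=0$, and $v^\top Mv/v^\top Cv\to1$ as $\sigma'\to0$.

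Finally, whiten so that $\Sigma=I$. An invertible linear map of the data only reparametrizes $A$. ∎

### A.3 Duality for the nonlinearity

**Lemma A.2.** Suppose $g:\mathbb R\to\mathbb R$ has uniform distance greater than $\gamma$ from the affine functions. Then there are finitely supported, mean-zero laws $\pi_+,\pi_-$ with $\int g\,d(\pi_+-\pi_-)>2\gamma$.

*Proof.* Let $U$ and $V$ be the supremum and infimum of $\int g\,d\pi$ over such laws. If either is infinite, we are done.

Otherwise, for $a<0<b$, the mean-zero law on $\{a,b\}$ gives
$$\frac{g(b)-U}{b}\le\frac{g(a)-U}{a}.$$
Choose $\beta$ between the supremum of the left side and the infimum of the right side. Since also $g(0)\le U$, we get $g(s)\le U+\beta s$ for all $s$. Similarly, $g(s)\ge V+\beta's$ for some $\beta'$.

Both bounds hold on all of $\mathbb R$, so $\beta=\beta'$. Thus $g$ is within $(U-V)/2$ of an affine function, and $U-V>2\gamma$. ∎

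## B Main proposition

Let $H$ be a finite power of $\{\pm1\}$ and let $G=\{\pm1\}\times H$, with elements $(b,h)$. Expectations over these groups are uniform.

The characters of $G$ are $\xi(h)$ and $b\,\xi(h)$, where $\xi$ is a character of $H$. Call a character *visible* if $\xi\ne1$. The *hidden* character is $\chi_0(b,h)=b$. A *kernel* is a function $f=\sum_\chi c_\chi\chi$, summed over visible characters, with all $c_\chi\ge0$.

**Proposition B.1.** Let $\psi$ be admissible, $g=\psi'$, $0<\gamma<\eta(\psi)$ and $\tau>0$. There is a kernel $f$ such that $\lambda(\chi):=\mathbb E[g(f)\chi]$ satisfies
$$\lambda(\chi_0)>\gamma,\qquad|\lambda(\chi)|<\tau\quad\text{for every visible }\chi .$$

We distinguish two cases according to the growth of $g$ at $+\infty$.

### B.1 The case $g(s)=O(s)$ as $s\to+\infty$

Take $\pi_\pm$ from Lemma A.2 and let $N=|H|\to\infty$. Draw the values $f_0(b,h)\sim\pi_b$ independently. By Hoeffding's inequality and a union bound over $O(N)$ events, for large $N$ some outcome satisfies
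$$\Big|\mathbb E_h\big[(\mathbf 1\{f_0(b,h)=t\}-\pi_b(t))\,\xi(h)\big]\Big|\le N^{-1/3}\tag{3}$$
for every $b$, every atom $t$ and every $\xi$.

The laws $\pi_b$ have mean zero. Hence there is $\theta=\Theta(N^{-1/3})$ with $|\mathbb E_h[f_0(b,h)\xi(h)]|\le\theta$ for all $b$ and $\xi$. Define
$$f(b,h)=f_0(b,h)+4\theta N\cdot\mathbf 1\{(b,h)=\text{identity}\}-e_b,$$
where $e_b$ is chosen so that $\mathbb E_hf(b,h)=0$. Then $|e_b|\le5\theta$.

The coefficients of $f$ at $1$ and $\chi_0$ vanish. Each visible coefficient is at least $-\theta+2\theta>0$. So $f$ is a kernel.

Away from the identity, $f_0$ is bounded and $f-f_0=O(\theta)$. The identity has mass $1/(2N)$, and there $g(f)=O(\theta N)$. Therefore $\mathbb E|g(f)-g(f_0)|\to0$. Together with (3), this gives
$$\lambda(\chi_0)\to\tfrac12\int g\,d(\pi_+-\pi_-)>\gamma,\qquad\max_{\chi\text{ visible}}|\lambda(\chi)|\to0 .$$

For later use, note that also $\mathbb E|f-f_0|\to0$. Hence the law of $f$ tends to $(\pi_++\pi_-)/2$ in the Wasserstein distance $W_1$.

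### B.2 The case $\limsup_{s\to+\infty}g(s)/s=\infty$

Choose $J\ge2$ such that
$$g(-1)-g(0)+\frac{g(J-1)-g(-1)}{2J}>2\gamma .$$
Let $Q$ be a Boolean group of order $q\to\infty$, let $t=\lfloor q/J\rfloor$, and let $H=Q^t$. Put
$$X(h)=J\sum_{i=1}^t\Big(\mathbf 1\{h_i=1\}-\frac1q\Big),\qquad f(b,h)=\frac{1+b}{2}\,X(h).$$
Each term in parentheses is $1/q$ times the sum of the nontrivial characters of $Q$, so $f$ is a kernel.

We always have $X\ge-1$, and $X\ge J-1$ when some $h_i=1$. The latter event has probability tending to $1-e^{-1/J}>1/(2J)$. Since $g$ is nondecreasing, for large $q$ we get
$$\lambda(\chi_0)=\tfrac12\big(\mathbb Eg(X)-g(0)\big)>\gamma .$$

A visible character $\chi$ is nontrivial in some coordinate $h_i$. Let $X'=X-J\mathbf 1\{h_i=1\}$, which does not depend on $h_i$. Averaging over $h_i$ first gives
$$|\lambda(\chi)|\le\frac1q\,\mathbb E\,|g(X'+J)-g(X')|=O(1/q).$$
The last step holds because $g$ grows at most exponentially and binomial variables of bounded mean have bounded exponential moments. This proves Proposition B.1. ∎

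## C Proof for pairwise losses

### C.1 Upper bound in Theorem 4.1

Assume $\eta(\psi)<\infty$ and take $\eta'>\eta(\psi)$. Write $\psi'(s)=\alpha+\beta s+e(s)$ with $|e|\le\eta'$.

Let $B=AA^\top$ be a minimizer and let $A^\top Cv=0$. The derivative of $\mathcal L_\psi(B+tvv^\top)$ at $t=0$ is nonnegative. We may differentiate under the expectation because $\psi'$ has linear growth. Thus
$$\delta\,v^\top Mv\le\mathbb E\big[\psi'(s)\,(v^\top x)(v^\top\tilde x)\big].$$

The term $\alpha$ contributes zero because $x$ is centered. The term $\beta s$ contributes $\beta\,v^\top CBCv=0$. The term $e(s)$ contributes at most $\eta'(\mathbb E|v^\top x|)^2\le\eta'v^\top Cv$. Lemma 3.2 gives $\operatorname{Reg}(A)\le\eta'/\delta$. Now let $\eta'\downarrow\eta(\psi)$.

### C.2 Lower bound and collapse

Assume $\eta(\psi)>0$. Choose $\rho\in(0,1]$ and $\gamma$ with $\delta\rho^2<\gamma<\eta(\psi)$. Take $f$ from Proposition B.1 with $\tau=\delta\rho^2$.

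Index $\mathbb R^n$ by the characters with $c_\chi>0$. For $a\in G$, set $u(a)=(\sqrt{c_\chi}\,\chi(a))_\chi$. Then $u(a)^\top u(a')=f(aa')$.

**The mixture.** Choose a rational $\omega>0$ so small that $p=1-2n\omega$ satisfies $p\gamma>\delta\rho^2$. There are two kinds of classes.

- *Core classes* are indexed by $a\in G$ and have equal weights summing to $p$. To sample from class $a$, flip its first bit with probability $(1-\rho)/2$, obtaining $a'$. Output $(u(a'),\chi_0(a'))$.
- *Balancing classes* are located at $(\pm T_\chi e_\chi,0)$, with weight $\omega$ each. The numbers $T_\chi\ge0$ will be chosen below.

Add noise $\mathcal N(0,\sigma^2I)$ to $u$ in every class.

The group $G$ acts diagonally on $\mathbb R^{n+1}$ through distinct nontrivial characters. This action permutes the classes and preserves the scores. Hence the mixture is centered, and both $C$ and $\Gamma$ are diagonal.

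**The gradient at $\sigma=0$.** Let $\rho_\chi=\rho$ if $\chi$ involves the first bit, and $\rho_\chi=1$ otherwise. Put $\Delta(s)=g(s)-g(-s)$. Summing over core–core, core–balancing and balancing–balancing pairs gives
$$\Gamma_{\chi\chi}=c_\chi\big(p^2\lambda(\chi)-\delta p\rho_\chi^2\big)+2p\omega T_\chi\sqrt{c_\chi}\,\Delta\big(T_\chi\sqrt{c_\chi}\big)+2\omega T_\chi^2\big(\omega\Delta(T_\chi^2)-\delta\big).\tag{4}$$
Only core classes contribute to the hidden entry, so
$$\Gamma_z=p^2\lambda(\chi_0)-\delta p\rho^2>0 .$$

The right side of (4) involves no parameter $T_{\chi'}$ with $\chi'\ne\chi$. It is negative at $T_\chi=0$, since $|\lambda(\chi)|<\delta\rho^2$. It is positive for large $T_\chi$, since $\Delta\ge0$ on $[0,\infty)$ and $\Delta(s)\to\infty$.

Choose $\bar T$ so that every entry (4) is positive at $T_\chi=\bar T$. By continuity on $[0,\bar T]^n$, these signs and the inequality $\Gamma_z>0$ persist for some $\sigma>0$.

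**Balancing.** The Poincaré–Miranda theorem [17] states that a continuous map $[0,\bar T]^n\to\mathbb R^n$ has a zero if each $i$th component is nonpositive on the face $T_i=0$ and nonnegative on the face $T_i=\bar T$. It gives parameters for which every $\Gamma_{\chi\chi}$ vanishes. The resulting mixture is a certificate.

By Lemma A.1, every minimizer ignores $z$. The last coordinate vector $v$ then satisfies $A^\top Cv=0$ and $v^\top Mv/v^\top Cv=\rho^2$. So every minimizer has regret at least $\rho^2$. Letting $\rho^2$ approach $\min\{1,\eta(\psi)/\delta\}$ proves the formula.

If $\delta<\eta(\psi)$, we may take $\rho=1$. The certificate is then Gaussian, and the loss collapses. ∎

### C.3 Proof of Corollary 4.2

If $\psi$ is quadratic with $\psi''=\beta>0$, then up to a constant
$$\mathcal L_\psi=-\delta\langle M,B\rangle+\tfrac\beta2\operatorname{tr}(BCBC).$$
Its unique minimizer is $(\delta/\beta)C^{-1}MC^{-1}$, whose range is $S_F$ for a SharedGMM. So (a) implies (b). Lemma 3.2 shows that (b) implies (c).

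We have $\eta(\psi)=0$ exactly when $\psi$ is quadratic. Theorem 4.1 therefore shows that (c) implies (a), and that (a) is equivalent to (d). ∎

## D Proof for coupled negatives

We prove Theorem 4.3. For a mean-zero law $\pi$ with finite variance, let $S_1,\dots,S_m$ be independent with law $\pi$. Define
$$\Phi(\pi)=\mathbb E\Psi(S),\qquad \psi_\pi(s)=\sum_{j=1}^m\mathbb E\,\Psi(S_1,\dots,S_{j-1},s,S_{j+1},\dots,S_m),\qquad g_\pi=\psi_\pi'.$$
The function $g_\pi$ is nondecreasing and Lipschitz, and $\|g_\pi-g_{\pi'}\|_\infty=O(W_1(\pi,\pi'))$.

Consider the numbers
$$\gamma=\tfrac12\int g_\pi\,d(\pi_+-\pi_-),\qquad\pi=\tfrac12(\pi_++\pi_-),$$
for finitely supported, mean-zero laws $\pi_\pm$. Exchanging $\pi_+$ and $\pi_-$ changes the sign of $\gamma$, so the following two cases are exhaustive.

**Case 1: $\gamma$ always vanishes.** Fix a finitely supported, mean-zero $\pi$. Take $\pi_\pm=\pi\pm\nu$, where $\nu$ is any small signed measure on the support of $\pi$ with zero mass and zero mean. Then $\int g_\pi\,d\nu=0$, so $g_\pi$ is affine on that support.

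Now add vanishing mass on an arbitrary symmetric finite set and pass to the limit. This shows that $g_\pi$ is affine on $\mathbb R$, so $\psi_\pi$ is quadratic.

Let $\pi,\pi'$ be two such laws with the same variance. Along the segment $\pi_t$ between them, the derivative of $\Phi$ is $\int\psi_{\pi_t}\,d(\pi'-\pi)=0$. Hence $\Phi(\pi)=P(\operatorname{Var}\pi)$ for some function $P$.

Mixing the point mass at $0$ with the uniform law on $\{\pm\sqrt V\}$ shows that $P$ is a polynomial of degree at most $m$ on each interval $[0,V]$. Since $\Psi$ grows at most quadratically, $P$ is affine. Its slope is positive, because Jensen's inequality gives $\Phi(\pi)\ge\mathbb E\Psi(S_1e_1)$, which is unbounded over $\pi$.

By approximation in $W_2$, the identity extends to all mean-zero laws with finite variance. Applying it to the law of $s$ given $x$ shows that $\mathcal L_\Psi=\mathcal L_\psi$ for $\psi(s)=P(s^2)$.

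**Case 2: some $\gamma$ is positive.** Let $\delta<\gamma$. Apply the construction of Appendix B.1 to these laws $\pi_\pm$ and to $g_\pi$. The law $\pi_f$ of $f$ tends to $\pi$ in $W_1$. So for a large enough group, $\lambda(\chi)=\mathbb E[g_{\pi_f}(f)\chi]$ satisfies $\lambda(\chi_0)>\delta$, and $|\lambda(\chi)|<\delta$ for visible $\chi$. Fix such an $f$.

Use the mixture of Appendix C.2 with $\rho=1$, and first set $\sigma=0$. Without balancing classes, the negative scores are independent with law $\pi_f$ given the anchor. Hence
$$\Gamma_{\chi\chi}=c_\chi(\lambda(\chi)-\delta)<0,\qquad\Gamma_z=\lambda(\chi_0)-\delta>0 .$$

Now add the balancing classes, with $T_\chi\in[0,\Lambda/\sqrt\omega]$ for a constant $\Lambda$, and let $\omega\to0$. For a core anchor, a given negative is balancing with probability $O(\omega)$ and then has score $O(\Lambda/\sqrt\omega)$. Since $\nabla\Psi$ is Lipschitz, the core–core terms change by $o(1)$, uniformly on the box. So $\Gamma_z>0$ throughout, and $\Gamma_{\chi\chi}<0$ on the face $T_\chi=0$.

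Consider the opposite face, $T_\chi=T=\Lambda/\sqrt\omega$. Each $\partial_j\Psi$ is nondecreasing in $s_j$. Therefore, after averaging over signs, every repulsive term involving a balancing class for $\chi$ is nonnegative.

When the anchor is such a class, each negative score has mean absolute value $O(T)$. The terms where both the anchor and the first negative are such classes thus contribute at least $2\omega^2T^2(cT^2-O(T))$. Consequently,
$$\Gamma_{\chi\chi}\ge c_\chi(\lambda(\chi)-\delta)+2c\Lambda^4-2\delta\Lambda^2-o(1).$$
This is positive if $\Lambda$ is large and then $\omega$ is small. As before, a small $\sigma>0$ and the Poincaré–Miranda theorem give a Gaussian certificate. ∎

## E Proof for InfoNCE and sigmoid losses

We prove Theorem 4.4. Fix frequencies $\mathcal J=\{5,9,\dots,4t+1\}$, with $t$ arbitrary. Let $\theta$ be uniform on the multiples of $2\pi/N$, where $N>2\max\mathcal J$ is odd. Then $\cos\theta\ne0$. As $N\to\infty$,
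$$S_j:=\mathbb E\big[\mathbf 1\{\cos\theta>0\}\cos j\theta\big]\to\frac1{\pi j}\qquad(j\in\mathcal J).$$
Fix $N$ so that every $S_j$ is positive.

There is an inner and an outer class at each angle. The inner ring has radius $R$ and total weight $1-\omega$. The outer ring has radius $T$ and total weight $\omega$. These rings give the means of $u\in\mathbb R^2$, to which we add noise $\mathcal N(0,\sigma^2I)$.

For each $j\in\mathcal J$, the vector $z$ has two coordinates $(\cos j\theta,\sin j\theta)$, multiplied by an amplitude that depends on the ring.

The dihedral group acts on these planes by inequivalent, absolutely irreducible representations. By Schur's lemma, $\Gamma$, $M$ and $C$ are block diagonal and scalar on each plane. In particular, the means span the whole space.

Let $\gamma_j$ be the trace of $\Gamma$ on the plane of frequency $j$, where $j=1$ refers to $u$. It suffices to find, at $\sigma=0$ and rational $\omega$, a compact parameter interval on which:

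- $\gamma_1$ has opposite signs at the two endpoints;
- $\gamma_j>0$ throughout, for every $j\in\mathcal J$.

These properties persist for small $\sigma>0$. The intermediate value theorem then gives a Gaussian certificate with $n=2$, and Lemma A.1 applies. The splitting in that lemma preserves the span of the means, so $\dim S_F=2+2t$.

### E.1 The loss $\mathcal L_{\rm Info}$

Use amplitude $1$ on the inner ring and $T^2$ on the outer ring. Put
$$Z=\mathbb Ee^{R^2\cos\theta},\qquad\kappa=\mathbb E[e^{R^2\cos\theta}\cos\theta]/Z .$$
Fix $R>0$ so small that $\kappa<\delta$.

For a given $\omega$, parametrize $T$ by $c=\omega Te^{RT}/N$. Let $c$ range over a compact interval in $(0,\infty)$ whose interior contains $ZR(\delta-\kappa)$. Let $\omega\to0$. Then $T\to\infty$, and $\omega$ is exponentially small in $T$, uniformly in $c$.

An inner anchor gives softmax mass $(c+o(1))/(ZT)$ to the outer class at its own angle. It gives exponentially small mass to the other outer classes. Outer anchors contribute $O(\omega T^4)=o(1)$ to every trace. Hence
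$$\gamma_1=R^2(\kappa-\delta)+\frac{Rc}{Z}+o(1),\qquad\gamma_j=\frac{cT}{Z}(1+o(1))+O(1)\quad(j\in\mathcal J).$$
Both required properties hold for small $\omega$, at every $\delta\in(0,1]$.

### E.2 The losses $\mathcal L_{\rm Sig}$ and $\mathcal L_{{\rm Info},m}$

Use amplitude $0$ on the inner ring and $1$ on the outer ring. Both losses have $\ell\ge0$ and bounded gradient.

**The learned plane.** With the inner ring alone, the loss at $B_0$ is a convex function $h(R^2)$, and $\gamma_1=R^2h'(R^2)$. We have $h'(0)=\delta\,\partial_0\ell(0)<0$.

Also $h(R^2)\to\infty$ as $R\to\infty$. For the sigmoid loss, this is because a negative has a positive score with positive probability. For InfoNCE with $\delta<1$, it is because a negative outscores the positive with positive probability. So $\gamma_1$ has opposite signs at the ends of some interval $[R_-,R_+]$.

Add the outer ring with integer radius $T\to\infty$ and weight $\omega=T^{-2}$. The term of a clean outer pair contributes at most $\omega T^2\,\mathbb E[\,|\partial_0\ell|\mid\text{clean outer pair}]=o(1)$ to $\gamma_1$ in absolute value. All other changes are $O(\omega T+\omega^2T^2)=o(1)$. The signs at $R_\pm$ therefore persist.

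**Hidden planes, sigmoid loss.** Clean outer pairs contribute an exponentially small amount. On independent outer pairs, the force tends to a constant plus $(m+1-\delta)\mathbf 1\{\cos\theta>0\}$. Hence
$$\gamma_j/\omega^2\to(m+1-\delta)S_j>0 .$$

**Hidden planes, InfoNCE.** Only outer anchors contribute. If the positive pair is clean, all but an exponentially small part of the softmax mass lies on samples from the anchor's class. Attraction and repulsion then cancel up to an exponentially small error.

Otherwise, the $m+1$ partners are independent. Given that one partner is outer, the rest are inner with probability $1-O(\omega)$ and have scores $O(T)$. The softmax weight of the outer partner therefore tends to $\mathbf 1\{\cos\theta>0\}$. The term $-s_0$ contributes zero by independence. Hence
$$\gamma_j/\omega^2\to(1-\delta)(m+1)S_j>0 .$$

All these limits are uniform in $R\in[R_-,R_+]$. ∎

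## F Proof for two modalities

We prove Theorem 5.1.

**Upper bound.** Cauchy–Schwarz gives $\operatorname{Miss}(B)\le1$. Suppose $\eta(\psi)<\infty$. At an unconstrained minimizer, the derivative in the direction $vv'^\top$ vanishes, so
$$\delta\,v^\top M_{VT}v'=\mathbb E\big[\psi'(s)(v^\top x_V)(v'^\top\tilde x_T)\big].$$
If $B^\top C_Vv=0$, the affine part of $\psi'$ contributes $\beta\,v^\top C_VBC_Tv'=0$. As in Appendix C.1, this gives $\operatorname{Miss}(B)\le\eta(\psi)/\delta$.

**Lower bound and collapse.** Use the same certificate for both modalities. Take it from Appendix C.2 for $\mathcal L_\psi$ and from Appendix E.1 for the CLIP loss. Keep a single hidden coordinate. Deleting the others replaces $\Gamma$ by a principal submatrix, so the result is still a certificate.

Split every class into at least three subclasses as in Lemma A.1, but now choose the offsets so that the scalar (2) equals zero. The eligible offsets form an ellipsoid in a space of dimension at least two. Each coincidence between two hidden means defines a proper affine hyperplane, and finitely many hyperplanes cannot cover the ellipsoid. We can therefore keep all hidden means distinct.

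Now $\Gamma=0$. By (1), $B_0$ minimizes the loss over all matrices.

This minimizer is unique. If $B\ne B_0$, then with positive probability over $x$, the difference $x^\top(B-B_0)\tilde x$ is nonconstant in $\tilde x$, because $C$ is nonsingular. Inequality (1) is then strict, both for strictly convex $\psi$ and for the CLIP loss.

Take $v=v'$ along the hidden coordinate. The offsets add the same amount to $v^\top Mv$ and $v^\top Cv$, so for $\mathcal L_\psi$ we get $\operatorname{Miss}(B_0)\ge\rho^2$. Letting $\rho^2$ approach $\min\{1,\eta(\psi)/\delta\}$ proves part 1.

For a Gaussian certificate, add small noise to $z$ and finish as in Lemma A.1. Both encoders use only $u$, which proves part 2. ∎
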